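# Provable Learning of Two-Layer Neural Networks with Arbitrary Features and a Random Head

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic model of a prediction task is a linear head placed on a fixed layer of neurons. For Gaussian inputs, the known polynomial-time algorithms for learning such a network require non-degenerate hidden weights. Without that assumption, the best general algorithms take time exponential in the width $k$. In this work we show that no assumption on the hidden weight directions is needed when the *head* is slightly random. For arbitrary unit hidden weights, bounded biases, and an arbitrary head perturbed by Gaussian noise of scale $\nu$, we learn a ReLU or threshold network to error $\epsilon$ in time $\mathrm{poly}(d,k,1/\epsilon,1/\nu)$. The method also learns every bias-free ReLU network with a nonnegative head in time $\mathrm{poly}(d,k,1/\epsilon)$. Earlier bounds for that class were quasi-polynomial in $k$ or exponential in $1/\epsilon$. Following Collins et al., we consider a random task on a fixed representation. Our objective, like theirs, is quadratic in the labels, so diverse tasks cannot cancel. We construct many tasks from a single network and prove that one random head makes them diverse.

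## 1 Introduction

Much of modern machine learning treats a task as a light head on top of a representation shared with many other tasks. The representation may be highly structured, with more neurons than input dimensions and many nearly dependent ones. The head of a given task, however, has little reason to be tuned against the learner. This suggests a question: *can a two-layer network be learned efficiently when its first layer is worst-case and only its head is generic?*

Learning two-layer ReLU networks over Gaussian inputs has been studied extensively. Polynomial-time algorithms are known when the hidden weights are well conditioned or randomly perturbed [1, 2, 3]. For arbitrary hidden weights, algorithms based on correlations with the label need $d^{\Omega(k)}$ resources [4], because a carefully signed head can cancel all low-degree moments. A nonnegative head prevents this cancellation. Even for that case, a sequence of works [4, 5, 6] left open whether time $\mathrm{poly}(d,k,1/\epsilon)$ is possible.

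In this work we answer both questions. The view of a random task on a fixed representation comes from multi-task learning, where our objective also has a counterpart. Collins, Hassani, Soltanolkotabi, Mokhtari and Shakkottai [7] showed that fitting each task's head first turns the multi-task loss into a *pseudo-contrastive* objective for the representation. This objective is quadratic in the labels, so on diverse tasks it exposes features that an individual task hides. We have only one task, and we obtain many from it by multiplying its label by known polynomials. Our contributions are as follows.

- **Task diversity from one random head.** With high probability over a single head, any direction missed by the constructed tasks is nearly orthogonal to every neuron (Proposition 3.1). Maximizing the pseudo-contrastive objective then recovers the span of the neurons' features (Theorem 3.2).
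- **Polynomial-time learning.** We learn networks with arbitrary hidden weights and a smoothed head in fully polynomial time (Theorem 3.3). The activations may be unknown and may differ across neurons. They include ReLU and threshold units with biases (Corollary 3.4).
- **Nonnegative heads.** With no randomness in the network, we learn nonnegative combinations of bias-free ReLUs in fully polynomial time (Theorem 3.5).

**Notations.** We write $P_L$ for the orthogonal projection onto a subspace $L$, and $C\ominus L$ for the orthogonal complement of $L$ in $C$. The orthonormal Hermite polynomials are $h_t$. For $\alpha\in\mathbb N^d$ we set $h_\alpha(x)=\prod_jh_{\alpha_j}(x_j)$, $|\alpha|=\sum_j\alpha_j$ and $\alpha!=\prod_j\alpha_j!$. Functions of $x$ are measured in $L^2(\mathcal N(0,I_d))$. Running times count exact real operations, including eigendecompositions.

### 1.1 Related Work

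**Non-degenerate or random hidden weights.** Tensor and landscape methods learn networks whose weight matrix is well conditioned [1, 2]. Awasthi, Tang and Vijayaraghavan [3] allow biases and width up to order $d^\ell$, for fixed $\ell$, after perturbing the hidden weights. Daniely, Srebro and Vardi [8] treat networks in which all layers are random, in time whose exponent grows with $1/\epsilon$. We perturb only the $k$ output weights, and our exponent is an absolute constant.

**Arbitrary hidden weights.** The table lists the best bounds we know for bias-free ReLU networks with bounded heads.

| Head | Running time | Source |
|---|---|---|
| arbitrary | $\mathrm{poly}(d)\exp(\mathrm{poly}(k/\epsilon))$ | [9] |
| arbitrary | $(dk/\epsilon)^{O(k)}$ | [10]; see also [11] |
| nonnegative | $\mathrm{poly}(d/\epsilon)+(k/\epsilon)^{O(\log^2k)}$ | [5] |
| nonnegative | $\mathrm{poly}(d,k)\,2^{\mathrm{poly}(1/\epsilon)}$ | [6] |
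| nonnegative | $\mathrm{poly}(d,k,1/\epsilon)$ | Theorem 3.5 |
| any signs, smoothed | $\mathrm{poly}(d,k,1/\epsilon,1/\nu)$ | Theorem 3.3 |

**Techniques.** The closest work is that of Diakonikolas and Kane [6], which builds on Liu and Li [12]. It compresses a moment tensor one factor at a time, relies on positive weights, and pays exponentially in the tensor order. We compress one *input coordinate* at a time, as in matrix product state tomography [13] and the tensor-train decomposition [14]. Our probe spaces are modeled on tangent spaces of matrix product states [15]. The proof of Proposition 3.1 is the spectral averaging argument from the theory of random Schrödinger operators [16, 17].

## 2 Formulation

### 2.1 Data generating model

The learner receives independent pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and

$$\mathbb E[y\mid x]=F(x):=\sum_{i=1}^ka_i\,\sigma_i(w_i^\top x),\qquad \mathrm{Var}(y\mid x)\le B^2 .$$

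The $w_i$ are arbitrary unit vectors. They and the activations $\sigma_i$ are unknown and are fixed before the head $a$ is drawn. The head is drawn once. Fix $B,\Gamma\ge1$ and $\nu,\epsilon,\delta\in(0,1)$.

**Assumption 2.1 (Random head).** Given the other entries of $a$, each $a_i$ has a density bounded by $1/\nu$. Also, $\|a\|_1\le B$ with probability at least $1-\delta$.

**Assumption 2.2 (Activations).** Write $\sigma_i=\sum_tc_{i,t}h_t$. For all $i$, all $z\in\mathbb R$, all $T\ge1$ and all even $t\ge2$,

$$|\sigma_i(z)|\le\Gamma(1+|z|),\qquad\sum_{\ell>T}c_{i,\ell}^2\le\frac{\Gamma^2}{\sqrt T},\qquad\max(|c_{i,t}|,|c_{i,t+1}|)\ge\frac1{\Gamma t^2}.$$

**Examples.** The units $\max(z-b,0)$ and $\mathbf 1\{z>b\}$ satisfy Assumption 2.2 with $\Gamma=e^{O(1+b^2)}$ (Appendix D).

### 2.2 Learning model

For $I\subseteq[d]$ and $z\in\mathbb R^I$, we use the standard feature map of the Gaussian kernel,

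$$\phi(z)=\Big(e^{-\|z\|^2/2}\,z^\alpha/\sqrt{\alpha!}\Big)_{\alpha\in\mathbb N^I}\in\ell^2(\mathbb N^I).$$

It is a unit vector and a tensor product over coordinates. The *neuron vectors at radius $R$* are the $2k$ vectors $v=\phi(\pm Rw_i)$. We write $i(v)$ for the index of $v$ and $v_I$ for its factor on the coordinates in $I$.

A homogeneous polynomial $P(z)=\sum_{|\alpha|=t}P_\alpha z^\alpha$ has Bombieri norm $\|P\|^2=\sum_\alpha P_\alpha^2\,\alpha!/t!$. We associate with it the function $\Psi_P=\sum_\alpha P_\alpha\sqrt{\alpha!/t!}\,h_\alpha$. For unit $w$, the Hermite addition formula reads $\Psi_{(w^\top z)^t}(x)=h_t(w^\top x)$. Hence

$$\|\Psi_P\|=\|P\|,\qquad\mathbb E[y\,\Psi_P(x)]=\sum_ia_i\,c_{i,t}\,P(w_i).\tag{1}$$

For $f\in\ell^2(\mathbb N^d)$, let $f_t(z)=\sum_{|\alpha|=t}f_\alpha\sqrt{t!/\alpha!}\,z^\alpha$. Then $\sum_t\|f_t\|^2=\|f\|^2$. With $\lambda_t(R)=e^{-R^2/2}R^t/\sqrt{t!}$, every unit $w$ satisfies

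$$\phi(Rw)_t=\lambda_t(R)\,(w^\top z)^t,\qquad\langle f,\phi(Rw)\rangle=\sum_t\lambda_t(R)f_t(w).\tag{2}$$

Note that $\lambda_t(R)^2$ is the Poisson$(R^2)$ probability of $t$. Our hypothesis will be a sum of functions $\Psi_P$, stored in the compressed form of Lemma A.1.

### 2.3 Algorithm

Let $N\ge2$ be an upper bound on $d,k,B,\Gamma,1/\nu,1/\epsilon$ and $1/\delta$. For a large absolute constant $C_0$, set

$$\theta=N^{-C_0},\quad T=\lceil(4B\Gamma/\epsilon)^4\rceil,\quad D=\lceil30T+4\log(1/\theta)\rceil,\quad\tau=1+\tfrac1{dD}.$$

We write $X\lesssim Y$ if $X\le(N\log(1/\theta))^cY$ for an absolute constant $c$ independent of $C_0$. In particular, $X\lesssim\theta Y$ implies $X\le Y$ once $C_0$ is large.

The *radii* are $\theta,\tau\theta,\tau^2\theta,\dots$, ending with the first one that is at least $\sqrt T$. There are $\lesssim1$ of them, and each has $R^2\le4T$. Let $J_R(x)=x\log(x/R^2)-x+R^2$ be the Poisson rate function. Let $n=n(R)$ be the least integer $n\ge R^2$ with $J_R(n)\ge\log(1/\theta)$. Since $D\ge e^2R^2$, we have $J_R(D)\ge D\ge4\log(1/\theta)$, and so $n\le D$.

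At radius $R$, define weights $\omega_{i,0}=c_{i,6n}$ and $\omega_{i,j}=c_{i,6n+1}\,w_{i,j}$ for $j\in[d]$. For $0\le j\le d$, define the bilinear forms

$$Q_j(f,g)=\sum_va_{i(v)}\,\omega_{i(v),j}\,\langle f,v\rangle\langle g,v\rangle,\tag{3}$$

where $v$ runs over the neuron vectors. Lemma A.5 explains how to estimate them from samples.

**Representation learning phase.** Let $E\subset\ell^2(\mathbb N)$ be spanned by the coordinates $0,\dots,D$. Let $\Lambda$ be the operator that multiplies coordinate $\alpha$ by $\tau^{|\alpha|}$, and put $L_\emptyset=\mathbb R$.

We process the radii in increasing order. At each radius, we process the intervals $I=[p,q]\subseteq[d]$ in order of increasing length and compute a space $L_I\subseteq E^{\otimes I}$ as follows.

1. Form the *candidate space* and the *probe space*,
$$C_I=L_{[p,q-1]}\otimes E,\qquad W_I=C_I\oplus\bigoplus_{m=p}^{q-1}\big(C_{[p,m]}\ominus L_{[p,m]}\big)\otimes L_{[m+1,q]}.$$
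2. Form the *context space* $U_I=\Lambda L'_{[1,p-1]}\otimes\Lambda L'_{[q+1,d]}$, where $L'$ denotes the spaces from the previous radius. At the first radius, let $U_I$ be spanned by $\phi(0)$.
3. A *task* is a pair $(j,g)$, where $0\le j\le d$ and $g$ belongs to an orthonormal basis of $W_I$. Its target $m_{j,g}\in C_I$ is defined by
$$\langle m_{j,g},f\rangle=\sum_\chi Q_j(f\otimes\chi,\ g\otimes\chi)\qquad(f\in C_I),$$
with $\chi$ running over an orthonormal basis of $U_I$. Compute estimates $\hat m_{j,g}$ in an orthonormal basis of $C_I$.
4. Choose $L_I\subseteq C_I$ of dimension $\min(2k,\dim C_I)$ to minimize the multi-task loss $\sum_{j,g}\min_{u\in L_I}\|\hat m_{j,g}-u\|^2$.

In step 4, each task has its own head $u$. Solving for the heads leaves the pseudo-contrastive objective

$$\sum_{j,g}\|P_{L_I}\hat m_{j,g}\|^2,\tag{4}$$

which is maximized by a top eigenspace of $\sum_{j,g}\hat m_{j,g}\hat m_{j,g}^\top$.

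**Downstream phase.** Write $V_\ell(R)=\{f_\ell:f\in W_{[d]}\text{ at radius }R\}$. For $2\le\ell\le T$, let $V_\ell=V_\ell(R)$ for the largest radius $R\le\sqrt\ell$. Let $V_0$ and $V_1$ consist of all constants and all linear forms. The output is

$$\hat F=\sum_{\ell\le T}\ \sum_{P}\hat{\mathbb E}[y\Psi_P]\,\Psi_P,$$

where $P$ runs over an orthonormal basis of $V_\ell$ and $\hat{\mathbb E}$ is an average over fresh samples.

## 3 Theoretical Results

**Feature learning guarantees.** At a given radius, define

$$A_{I,j}=\sum_va_{i(v)}\,\omega_{i(v),j}\;v_Iv_I^\top .$$

These operators describe the tasks we would obtain from perfect probes and contexts. They do not depend on the algorithm's choices. The first result shows that they leave no neuron hidden.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, there is a number $1\le K\lesssim1$ with the following property. For any fixed $s>0$, with probability at least $1-\delta$, for every radius, interval $I$ and neuron vector $v$, there is a $j$ such that*

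$$\langle v_I,u\rangle^2\le\frac Ks\Big(\|A_{I,j}u\|^2+s^2\Big)\qquad\text{for all unit vectors }u.$$

The bound is uniform in $u$. This matters because the algorithm's spaces depend on the head.

**Theorem 3.2 (Representation Learning).** *Under Assumptions 2.1 and 2.2, with probability at least $1-3\delta$, every neuron vector $v$ at every radius satisfies*

$$\mathrm{dist}(v,L_{[d]})\le2d\theta,\qquad\mathrm{dist}(v,W_{[d]})\le2d^2\theta^2 .$$

**Downstream performance.** By (2), these spaces approximately contain each low-degree Hermite component of each neuron. Fitting a linear head therefore learns the network.

**Theorem 3.3 (End-to-End Guarantee).** *Under Assumptions 2.1 and 2.2, the algorithm uses $\mathrm{poly}(d,k,B,\Gamma,1/\nu,1/\epsilon,1/\delta)$ samples and time. With probability at least $1-3\delta$ over the head and the samples, $\|\hat F-F\|\le\epsilon$. The hypothesis can be evaluated in polynomial time.*

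**Corollary 3.4.** *Fix any unit vectors $w_i$, any biases $|b_i|\le b$ and any $\bar a\in\mathbb R^k$. Let $\xi_1,\dots,\xi_k$ be independent standard Gaussians. With probability at least $1-3\delta$, the network*

$$F(x)=\sum_{i=1}^k(\bar a_i+\nu\xi_i)\max(w_i^\top x-b_i,0)$$

*is learned to error $\epsilon$ in time $\mathrm{poly}(d,k,\|\bar a\|_1,e^{b^2},1/\nu,1/\epsilon,1/\delta)$. The same holds if any of the ReLUs are replaced by threshold units.*

This follows by taking $B=1+\|\bar a\|_1+k/\delta$ and using Appendix D.

**Theorem 3.5 (Nonnegative Heads).** *Let $F(x)=\sum_{i=1}^ka_i\max(w_i^\top x,0)$, with arbitrary unit $w_i$ and arbitrary $a_i\ge0$ satisfying $\sum_ia_i\le B$. A variant of the algorithm uses $\mathrm{poly}(d,k,B,1/\epsilon,1/\delta)$ samples and time, and achieves $\|\hat F-F\|\le\epsilon$ with probability at least $1-\delta$.*

**Remark 3.6 (Necessity of a condition on the head).** The algorithm sees the data only through correlations $\mathbb E[y\Psi(x)]$ of inverse-polynomial accuracy. For worst-case signed heads, the $d^{\Omega(k)}$ lower bound of [4] rules out polynomial-time algorithms of this type.

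**Remark 3.7 (Scope).** The hypothesis is a succinctly represented polynomial, so the learning is improper. The exponent of the running time is large and has not been optimized. Discrete heads, such as random signs, are not covered.

## 4 Proof Sketch

**Step 1: Squaring removes cancellation.** Let $\Pi_i=\sum_{v:\,i(v)=i}v_Iv_I^\top$. If the $a_i$ are independent and centered with variance $\nu^2$, then

$$\mathbb E_a\|A_{I,j}u\|^2=\nu^2\sum_i\omega_{i,j}^2\|\Pi_iu\|^2 .$$

After averaging over heads, each neuron makes a nonnegative contribution. This is the mechanism of [7]. With a single head, we need a statement that holds for all $u$ at once. We obtain it by averaging the resolvent of $A_{I,j}$ over one entry of the head.

**Step 2: Contexts preserve the signal.** Simply ignoring the coordinates outside $I$ would shrink a neuron's contribution exponentially in $R^2$. The context space nearly contains $v_{I^c}$, so it retains almost all of that contribution. It is supplied by the previous radius, which is why the radius grows gradually.

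**Step 3: Probes keep errors from compounding.** Suppose that each earlier compression lost at most $\theta$. Then $C_I$ contains $v_I$ up to error about $d\theta$. If we used $C_I$ as the probe space, Proposition 3.1 would amplify this error by a polynomial factor at every step. However, $W_I$ also contains the first-order error terms, so it contains $v_I$ up to error about $d^2\theta^2$. Even after amplification this is below $\theta$, and the induction closes.

## 5 Conclusion

We have shown that inverse-polynomial randomness in the output layer makes two-layer ReLU and threshold networks learnable in polynomial time over Gaussian inputs, whatever their hidden weight directions. For bias-free ReLUs, a nonnegative output layer also suffices. It remains open whether a network of comparable width can be output, and whether gradient descent enjoys a similar guarantee.

## Appendix A: Proofs of Proposition 3.1 and Theorem 3.2

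### A.1 General lemmas

The Bombieri norm of $P$ is the Frobenius norm of its symmetric coefficient tensor. Since symmetrization is an orthogonal projection, $\|PP'\|\le\|P\|\|P'\|$. Also $P(w)=\langle P,(w^\top z)^t\rangle$, so $|P(w)|\le\|P\|$ for unit $w$.

An array has *width* $r$ if it is given as a matrix product $f_\alpha=G_1(\alpha_1)\cdots G_d(\alpha_d)$, with matrices of size at most $r\times r$. It is *succinct* if its width and the degrees in its support are $\lesssim1$.

**Lemma A.1.** *Succinct arrays are closed under sums of $\lesssim1$ terms, rescalings of the form $f_\alpha\mapsto f_\alpha\prod_jr_j(\alpha_j)$, restriction to $|\alpha|=t$, and polynomial products with a bounded number of factors. These operations, inner products, and evaluation of $\sum_\alpha f_\alpha h_\alpha(x)$ take time $\lesssim1$. All vectors in $L_I,C_I,W_I$ and $U_I$ are succinct, and these spaces have dimension $\lesssim1$.*

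*Proof.* Sums use block-diagonal matrices, and rescalings act on each $G_j$ separately. Restriction to degree $t$ adds a counter for the partial degree, which multiplies the width by $t+1$. A product of two polynomials has the matrices $\gamma\mapsto\sum_{\alpha+\beta=\gamma}G_j(\alpha)\otimes G'_j(\beta)$. Inner products and evaluations are $\prod_j\sum_\alpha G_j(\alpha)\otimes G_j'(\alpha)$ and $\prod_j\sum_\alpha G_j(\alpha)h_\alpha(x_j)$.

The inclusions $L_{[p,m]}\subseteq L_{[p,m-1]}\otimes E$ give every vector of $L_I$ or $C_I$ width at most $2k$, at every radius. The spaces $W_I$ and $U_I$ are spanned by $\lesssim1$ tensor products of such vectors or their rescalings. ∎

Call $I$ *good for $v$* if $\|(P_{C_I}-P_{L_I})v_I\|\le\theta$. Let $\tilde v_I$ be the projection of $v_I$ onto $E^{\otimes I}$. It is again a tensor product. By the Chernoff bound,

$$\|v_I-\tilde v_I\|^2\le\Pr[\mathrm{Poisson}(R^2)>D]\le e^{-J_R(D)}\le\theta^4.\tag{5}$$

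**Lemma A.2.** *Fix a radius, a neuron vector $v$ and an interval $I$.*

*(a) If $I$ and all its subintervals are good for $v$, then $\mathrm{dist}(\tilde v_I,L_I)\le d\theta$.*

*(b) If all proper subintervals of $I$ are good for $v$, then $\mathrm{dist}(v_I,W_I)\le2d^2\theta^2$.*

*(c) Suppose this is the first radius, or all intervals were good for the corresponding vector at the previous radius. Then $\kappa_v:=\|P_{U_I}v_{I^c}\|^2\ge1-18d^2\theta^2$.*

*Proof.* Let $I=[p,q]$ and $r_m=(P_{C_{[p,m]}}-P_{L_{[p,m]}})v_{[p,m]}$. We have

$$P_{C_{[p,m]}}v_{[p,m]}=(P_{L_{[p,m-1]}}v_{[p,m-1]})\otimes\tilde v_{\{m\}}.$$

Telescoping over $m$ gives

$$\tilde v_I=P_{C_I}v_I+\sum_{m=p}^{q-1}r_m\otimes\tilde v_{[m+1,q]}.\tag{6}$$

Since $P_{C_I}v_I=P_{L_I}v_I+r_q$, this proves (a).

For (b), replace each $\tilde v_{[m+1,q]}$ in (6) by its projection onto $L_{[m+1,q]}$. The result lies in $W_I$. By (a), each term moves by at most $\theta\cdot d\theta$. Adding the error in (5) proves (b).

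For (c), let $v'$ be the vector at the previous radius, and let $S$ be the prefix or the suffix outside $I$. The definition of $\phi$ gives $\tilde v_S=c\Lambda\tilde v'_S$ with $0<c\le1$. On $E^{\otimes S}$ we have $\|\Lambda\|\le\tau^{dD}\le e$. Hence (a) and (5) give $\mathrm{dist}(v_S,\Lambda L'_S)\le ed\theta+\theta^2\le3d\theta$. At the first radius, $\|v_S-\phi(0)\|\le\theta$ instead. In both cases, $\kappa_v\ge(1-9d^2\theta^2)^2$. ∎

### A.2 Finite-sample estimates

**Lemma A.3.** *Suppose $\|a\|_1\le B$. Consider $\lesssim1$ adaptively chosen succinct homogeneous polynomials $P$ with $\|P\|\lesssim1$. With probability at least $1-\delta$, all the values $\mathbb E[y\Psi_P]$ can be estimated within $\theta^3$, using $\lesssim\theta^{-6}$ samples and time.*

*Proof.* If $P$ has degree $t$, the Hermite recurrence gives $\|x_j\Psi_P\|\le2\sqrt{t+1}\,\|\Psi_P\|$. Also $\mathbb E[y^2\mid x]\le B^2+B^2\Gamma^2(1+\|x\|)^2$. Thus $\mathbb E[y^2\Psi_P^2]\lesssim1$. Use fresh samples for each $P$, Chebyshev's inequality and a union bound. ∎

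We assume from now on that these estimates succeed.

Identity (1) weights different degrees by different unknown coefficients. To estimate (3), we will move all terms to a single degree. We do so by multiplying them by homogeneous polynomials that nearly equal $1$ at every $w_i$.

**Lemma A.4.** *Suppose all intervals were good for all neuron vectors at all radii before $R$. For each $0\le\ell\le3n(R)$, one can compute a succinct homogeneous polynomial $H_\ell$ of degree $2\ell$ such that $\|H_\ell\|\lesssim1$ and $|1-H_\ell(w_i)|\lesssim\theta^3$ for all $i$.*

*Proof.* Take $H_0=1$ and $H_1=\|z\|^2$.

Next let $2\le\ell<n$. Since $n(\theta)=1$, the radius $R$ is not the first. Put $R^*=\min(R,\sqrt\ell)$. If $R^*=\sqrt\ell$, then $J_{R^*}(\ell)=0$. Otherwise, the minimality of $n$ gives $J_{R^*}(\ell)<\log(1/\theta)$. Using $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$, we obtain $\lambda_\ell(R^*)^2\ge\theta/(e\sqrt\ell)$ in both cases.

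Some radius $R'<R$ lies in $[R^*/\tau,R^*]$. For this radius,

$$\lambda_\ell(R')^2\ge\tau^{-2\ell}\lambda_\ell(R^*)^2\ge\frac{\theta}{e^3\sqrt D}.$$

By Lemma A.2(b) and (2),

$$\mathrm{dist}\big((w_i^\top z)^\ell,V_\ell(R')\big)^2\le\frac{4d^4\theta^4}{\lambda_\ell(R')^2}\lesssim\theta^3.\tag{7}$$

Let $H_\ell=\sum_PP^2$, where $P$ runs over an orthonormal basis of $V_\ell(R')$. Then $1-H_\ell(w_i)$ equals the left side of (7), and $\|H_\ell\|\le\dim V_\ell(R')\lesssim1$.

Finally, every remaining $\ell\le3n$ is a sum of at most six integers, each at most $\max(1,n-1)$. Take the product of the corresponding polynomials. ∎

**Lemma A.5.** *Under the hypothesis of Lemma A.4, for succinct unit vectors $f,g$, each $Q_j(f,g)$ can be estimated with error $\lesssim\theta^3$.*

*Proof.* Let $P_t=\sum_{\ell+\ell'=t}\lambda_\ell(R)\lambda_{\ell'}(R)f_\ell g_{\ell'}$. By (2), every unit $w$ satisfies

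$$\sum_\pm\langle f,\phi(\pm Rw)\rangle\langle g,\phi(\pm Rw)\rangle=2\sum_{t\text{ even}}P_t(w).\tag{8}$$

Apply Cauchy–Schwarz over the pairs $(\ell,\ell')$. For any set $S$ of degrees, this gives

$$\sum_{t\in S}\|P_t\|\le\Pr[\mathrm{Poisson}(2R^2)\in S]^{1/2}.\tag{9}$$

The function $J_R$ is convex and vanishes at $R^2$, so $J_R(3n)\ge3J_R(n)$. The Chernoff bound yields

$$\Pr[\mathrm{Poisson}(2R^2)>6n]\le e^{-2J_R(3n)}\le\theta^6 .$$

Define

$$P=2\sum_{t\le6n,\ t\text{ even}}P_t\,H_{3n-t/2}.$$

This polynomial is succinct and homogeneous of degree $6n$, and $\|P\|\lesssim1$. By (9) and Lemma A.4, $P(w_i)$ differs from the value of (8) at $w_i$ by $\lesssim\theta^3$.

Now use (1), together with $\|a\|_1\le B$ and $|c_{i,t}|\le\|\sigma_i\|\le2\Gamma$. It follows that $\mathbb E[y\Psi_P]$ approximates $Q_0(f,g)$ and that $\mathbb E[y\Psi_{z_jP}]$ approximates $Q_j(f,g)$, each with error $\lesssim\theta^3$. Lemma A.3 estimates these expectations. ∎

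### A.3 Analysis of the random head

**Lemma A.6 (Spectral averaging).** *Let $A_0$ be a real symmetric matrix, let $\Pi\succeq0$ have rank at most two, and let $s>0$. Then*

$$\int_{\mathbb R}s\,\mathrm{tr}\Big[\Pi\big((A_0+x\Pi)^2+s^2\big)^{-1}\Big]dx\le2\pi .$$

*Proof.* The polynomial $g(x)=\det(A_0+x\Pi-\mathrm is)$ has degree at most two and no real zeros. Its logarithmic derivative is $\mathrm{tr}[\Pi(A_0+x\Pi-\mathrm is)^{-1}]$, whose imaginary part is the integrand. The logarithmic derivative also equals $\sum_\rho1/(x-\rho)$, summed over the zeros $\rho$ of $g$. Each zero satisfies $\int|\mathrm{Im}\,(x-\rho)^{-1}|\,dx=\pi$. ∎

### A.4 Full results

*Proof of Proposition 3.1.* Fix a radius, an interval $I$ and an index $i$. Some coordinate of $w_i$ has magnitude at least $1/\sqrt d$. By Assumption 2.2, some $j$ therefore satisfies

$$|\omega_{i,j}|\ge\omega_*:=\frac1{\Gamma(6D)^2\sqrt d}.$$

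This choice of $j$ does not depend on $a$. With $\Pi_i$ as in Section 4, put

$$X=s\,\mathrm{tr}\big[\Pi_i(A_{I,j}^2+s^2)^{-1}\big].$$

Condition on the entries of $a$ other than $a_i$. Then $A_{I,j}=A_0+a_i\omega_{i,j}\Pi_i$ with $A_0$ fixed. Apply Lemma A.6 on the finite-dimensional span of the vectors $v_I$. It gives $\mathbb EX\le2\pi/(\nu\omega_*)$.

Let $Z\lesssim1$ be the number of triples (radius, $I$, $i$), and set $K=2\pi Z/(\nu\omega_*\delta)$. By Markov's inequality and a union bound, $X\le K$ for all triples with probability at least $1-\delta$. On this event, if $i(v)=i$ and $\|u\|=1$, Cauchy–Schwarz gives

$$\langle v_I,u\rangle^2\le v_I^\top(A_{I,j}^2+s^2)^{-1}v_I\cdot u^\top(A_{I,j}^2+s^2)u\le\frac Ks\big(\|A_{I,j}u\|^2+s^2\big).\qquad∎$$

*Proof of Theorem 3.2.* Set $s=\theta^2/(18K)$. Assume that the conclusion of Proposition 3.1 holds, that $\|a\|_1\le B$, and that all sample estimates succeed. Together these events have probability at least $1-3\delta$.

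We prove that every interval is good for every neuron vector, by induction in the order of the algorithm. Consider the step that processes $I$. Let $M$ and $\hat M$ be the matrices with rows $m_{j,g}$ and $\hat m_{j,g}$. By (3), for $u\in C_I$,

$$(Mu)_{j,g}=\sum_va_{i(v)}\,\omega_{i(v),j}\,\kappa_v\,\langle v_I,u\rangle\langle v_I,g\rangle.\tag{10}$$

Thus $M$ has rank at most $2k$. It has $\lesssim1$ entries, and each is a sum of $\lesssim1$ values of the forms $Q_j$. Lemma A.5 gives $\|\hat M-M\|\lesssim\theta^3$. For large $C_0$, this implies $\|\hat M-M\|\le s$.

If $L_I=C_I$, there is nothing to prove. Otherwise let $u\in C_I\ominus L_I$ be a unit vector. The $(2k+1)$-st singular value of $\hat M$ is at most $s$. Hence $\|\hat Mu\|\le s$ and $\|Mu\|\le2s$.

Put $\zeta=\max_v|\langle v_I,u\rangle|$. By (10), the $j$-th block of $Mu$ lists the coordinates of

$$\sum_va_{i(v)}\,\omega_{i(v),j}\,\langle v_I,u\rangle\,\kappa_vP_{W_I}v_I .$$

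Replacing $\kappa_vP_{W_I}v_I$ by $v_I$ turns this vector into $A_{I,j}u$. Lemma A.2(b,c) gives $\|v_I-\kappa_vP_{W_I}v_I\|\le20d^2\theta^2$. Also $\sum_v|a_{i(v)}\omega_{i(v),j}|\le4B\Gamma$. Therefore, for every $j$,

$$\|A_{I,j}u\|\le2s+\mu\zeta,\qquad\mu:=80B\Gamma d^2\theta^2 .$$

Since $K\mu^2/s\lesssim\theta^2$, we have $4K\mu^2\le s$ for large $C_0$. Apply Proposition 3.1 to a vector $v$ attaining $\zeta$:

$$\zeta^2\le\frac Ks\big(9s^2+2\mu^2\zeta^2\big)\le9Ks+\frac{\zeta^2}2 .$$

Thus $\zeta^2\le18Ks=\theta^2$. Taking the supremum over $u$ shows that $I$ is good for every $v$.

The inductive hypothesis has the same constant $\theta$ at every step, so one choice of $C_0$ serves throughout. The theorem now follows from Lemma A.2(a,b) and (5). ∎

## Appendix B: Proof of the Downstream Guarantee

*Proof of Theorem 3.3.* Work on the event used for Theorem 3.2, with the downstream estimates included in Lemma A.3.

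For $2\le\ell\le T$, the radius defining $V_\ell$ lies in $[\sqrt\ell/\tau,\sqrt\ell]$. The calculation leading to (7) gives

$$\mathrm{dist}\big((w_i^\top z)^\ell,V_\ell\big)\lesssim\theta .$$

For $\ell\le1$ this distance is zero. Let $\mathcal V$ be the span of the functions $\Psi_P$ with $P\in V_\ell$ and $\ell\le T$. By (1), each $h_\ell(w_i^\top x)$ with $\ell\le T$ is at distance $\lesssim\theta$ from $\mathcal V$. The same then holds for the Hermite truncation $F_{\le T}$ of $F$. Assumption 2.2 gives

$$\|F-F_{\le T}\|\le B\Gamma T^{-1/4}\le\epsilon/4 .$$

The functions in the definition of $\hat F$ form an orthonormal basis of $\mathcal V$, so $\|\hat F-P_{\mathcal V}F\|\le\theta^3\sqrt{\dim\mathcal V}$. For large $C_0$, the three errors sum to at most $\epsilon$.

The algorithm performs $\lesssim1$ steps, each involving $\lesssim1$ operations on succinct arrays. Widths do not grow from one radius to the next, because the polynomials $H_\ell$ are used only to estimate numbers. By Lemmas A.1 and A.3, the total cost is $\lesssim\theta^{-6}$, which is $N^{O(1)}$. ∎

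## Appendix C: Nonnegative Heads

*Proof of Theorem 3.5.* Take $\Gamma$ to be an absolute constant. Run the algorithm with the single form

$$Q(f,g)=\sum_va_{i(v)}\langle f,v\rangle\langle g,v\rangle$$

in place of the forms $Q_j$. All neurons now share the known Hermite coefficients $c_t$ of the ReLU. By (1) and (8),

$$Q(f,g)=2\sum_{t\le2dD,\ t\text{ even}}\frac{\mathbb E[y\Psi_{P_t}]}{c_t}\qquad\text{for }f,g\in E^{\otimes d}.$$

Appendix D gives $1/|c_t|\lesssim1$ for these $t$. By Lemma A.3, $\eta:=\|\hat M-M\|\lesssim\theta^3$ at every step.

Call $v$ *heavy* if $a_{i(v)}\ge\epsilon/(8k)$. We show by induction that every interval is good for every heavy $v$. As before, a unit vector $u\in C_I\ominus L_I$ satisfies $\|Mu\|\le2\eta$. Since $u\in W_I$, we may pair (10) with $u$ itself, which gives

$$\sum_va_{i(v)}\,\kappa_v\,\langle v_I,u\rangle^2\le2\eta .$$

Every term is nonnegative. For heavy $v$, Lemma A.2(c) gives $\kappa_v\ge1/2$. Hence $\langle v_I,u\rangle^2\le32k\eta/\epsilon\le\theta^2$ for large $C_0$, which completes the induction.

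The argument of Appendix B now applies to the sum of the heavy neurons. The remaining neurons contribute at most $\epsilon/8$ to $\mathrm{dist}(F,\mathcal V)$. Thus $\|\hat F-F\|\le\epsilon$. ∎

## Appendix D: Activations That Satisfy Assumption 2.2

**Lemma D.1.** *The functions $\max(z-b,0)$ and $\mathbf 1\{z>b\}$ satisfy Assumption 2.2 with $\Gamma=e^{O(1+b^2)}$. For the ReLU with $b=0$, we have $c_0=(2\pi)^{-1/2}$ and $|c_t|\ge(2\pi)^{-1/2}t^{-3/2}$ for even $t\ge2$.*

*Proof.* The growth condition is immediate.

A Lipschitz function $\sigma$ satisfies $\sum_ttc_t^2=\mathbb E[\sigma'(z)^2]$ for standard Gaussian $z$. The squared Hermite tail of a ReLU beyond degree $T$ is therefore at most $1/T$. A threshold is within distance $\sqrt\Delta$ of a ramp of width $\Delta$, and that ramp's squared tail is at most $1/(\Delta T)$. Taking $\Delta=T^{-1/2}$ bounds the threshold's squared tail by $4/\sqrt T$.

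Let $\gamma$ be the standard Gaussian density. Integration by parts gives

$$c_t=\frac{\gamma(b)h_{t-2}(b)}{\sqrt{t(t-1)}}\quad\text{(ReLU, }t\ge2),\qquad c_t=\frac{\gamma(b)h_{t-1}(b)}{\sqrt t}\quad\text{(threshold, }t\ge1).$$

The Christoffel–Darboux formula and the Hermite recurrence give

$$1\le\sum_{\ell\le m}h_\ell(b)^2=(m+1)\big(h_m(b)^2+h_{m+1}(b)^2\big)-b\sqrt{m+1}\,h_m(b)h_{m+1}(b).$$

Consequently,

$$h_m(b)^2+h_{m+1}(b)^2\ge\frac1{(m+1)(1+|b|)},$$

which proves the last condition of Assumption 2.2.

Finally, take $b=0$ and $t$ even. Then $h_{t-1}(0)=0$, so $h_{t-2}(0)^2\ge1/(t-1)$. This gives the stated bound on $|c_t|$, and $c_0=\mathbb E[\max(z,0)]=(2\pi)^{-1/2}$. ∎
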